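# A Short Proof of the Optimal Margin of Half Intervals in Euclidean Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster, Schmitt, Simon and Suttorp (2003) used the singular value decomposition to find the exact optimal margin of the half intervals over $\{1,\dots,n\}$ in homogeneous Euclidean half spaces. We derive their theorem from one telescoping sum. The upper bound follows by expanding a sum of squares, and the same telescoping sum verifies an embedding that attains it. The proof uses no eigenvalues, matrix norms or matrix decompositions, and it treats even and odd $n$ together. We also prove the expansion $\frac{\pi}{2\ln n}-\Theta\big(\frac1{(\ln n)^2}\big)$, with the second term bounded on both sides, and we recover the optimal margin $\frac{n}{3n-4}$ of singletons.

**Keywords:** Maximal margins, half intervals, sums of squares

## 1. Introduction

The guarantees for a large margin classifier are only as good as the margin with which the target class can be represented by half spaces. This margin is rarely known exactly. The main theorem of Forster, Schmitt, Simon and Suttorp (2003, Theorem 6.1) determines it for half intervals:

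$$\gamma_{\max}(\text{HALF-INTERVALS}_n)=n\left(\sum_{l=1}^n\Big(\sin\frac{\pi(2l-1)}{2n}\Big)^{-1}\right)^{-1}. \tag{1}$$

It also states that this number differs from $\frac{\pi}{2\ln n}$ by a term of order $(\ln n)^{-2}$.

Their proof rests on two general theorems. One is an operator norm bound on margins, obtained from Fejér's theorem on positive semi-definite matrices. The other is a criterion for the singular value decomposition $UDV^\top$ to give an optimal embedding. To apply the criterion they diagonalize the half interval matrix over $\mathbb C$, convert the result into a real singular value decomposition, find the signs of $UV^\top$, and compare row norms. This is written out for even $n$.

We know of no other proof of (1), but several results are close.

- Mathias (1993) computed the Schur multiplier norms of generalized circulants (see also Davidson and Donsig, 2007, Example 4.8). His result gives (1) as the optimum among embeddings in which all scalar products of points with normal vectors have the same absolute value. It does not bound the margins of other embeddings.
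- For the same norm of the $0/1$ triangular matrix, Bansal and Nikolov (2026, Lemma 7.23) prove a lower bound by diagonalizing the half interval matrix, and Henzinger and Upadhyay (2025) give an explicit factorization using roots of unity.
- Srinivasan and Yehudayoff (2023) obtain the leading term $\frac{\pi}{2\ln n}$ for a related parameter, the complex discrepancy, from a Hilbert matrix and Bennett's results on Schur multipliers.

We show that (1) needs no spectral theory. A geometric sum, of the kind that Forster et al. use only for their sign check, proves both inequalities by itself. The embedding and the weights in the upper bound are theirs, up to isometry and scaling. Our contribution is the direct verification. Its upper bound is a discrete variant of Toeplitz's proof of Hilbert's inequality by trigonometric polynomials (see Steele, 2004, Chapter 10). A continuous version with even and odd frequencies appears in Fishelson and Mohri (2026, Lemma 3.2). Kurokawa and Ochiai (2007, Theorem 5) use similar finite sums to find the spectrum of a related cosecant matrix.

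Section 2 contains the definitions. Section 3 illustrates the method on singletons and is not needed afterwards. The main theorem is proved in Sections 4 and 5. None of the cited results is used in the proofs.

## 2. Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm of $\mathbb R^d$ or $\mathbb C^d$. The letter $i$ always denotes the imaginary unit.

**DEFINITION 2.1.** *An embedding of $M\in\{-1,1\}^{X\times Y}$ with margin $\gamma>0$ consists of vectors $u_x$, $v_y$ of norm at most $1$ in some $\mathbb R^d$ such that*

$$M_{xy}\langle u_x,v_y\rangle\ge\gamma\qquad\text{for all }x\in X,\ y\in Y .$$

*The supremum of these margins, over all dimensions $d$, is $\gamma_{\max}(M)$.*

We consider two $n\times n$ sign matrices. The entry $(j,k)$ of $\text{SINGLETONS}_n$ is $1$ exactly when $j=k$. The entry $(j,k)$ of $\text{HALF-INTERVALS}_n$ is $1$ exactly when $j\ge k$.

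## 3. The Optimal Margin of Singletons

Let $n\ge2$, let $u_j,v_k$ embed $\text{SINGLETONS}_n$ with margin $\gamma$, and put $b=\frac1n\sum_k v_k$. Since $\sum_j\|v_j-2b\|^2=\sum_j\|v_j\|^2$, we have

$$
\begin{aligned}
0\le\sum_j\|u_j-(v_j-2b)\|^2
&\le 2n-2\Big(1-\frac2n\Big)\sum_j\langle u_j,v_j\rangle+\frac4n\sum_{j\ne k}\langle u_j,v_k\rangle\\
&\le 2n-2\gamma(3n-4).
\end{aligned}
$$

Conversely, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$ and let $a_j=e_j-\frac1n(1,\dots,1)$. The vectors

$$\big(\sqrt2\,a_j,\ \sqrt{1-2/n}\,\big)\qquad\text{and}\qquad\big(\sqrt2\,a_k,\ -\sqrt{1-2/n}\,\big)$$

have squared norm $3-\frac4n$. Their scalar product is $1$ if $j=k$ and $-1$ otherwise. Normalizing them attains the bound, which proves

**THEOREM 3.1** (Forster et al., 2003, Theorem 5.1). *For $n\ge2$,*

$$\gamma_{\max}(\text{SINGLETONS}_n)=\frac n{3n-4}.$$

## 4. An Upper Bound on the Margin of Half Intervals

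Label row $j$ of $M=\text{HALF-INTERVALS}_n$ by $x=2j$ and column $k$ by $y=2k-1$. Then

$$X=\{2,4,\dots,2n\},\qquad Y=\{1,3,\dots,2n-1\},\qquad M_{xy}=\operatorname{sign}(x-y).$$

Any two labels differ by less than $2n$. Put

$$h=\frac{\pi}{2n},\qquad T=\{h,3h,\dots,(2n-1)h\}\subset(0,\pi),\qquad S=\sum_{\theta\in T}\frac1{\sin\theta}.$$

In this notation (1) reads $\gamma_{\max}(M)=n/S$.

**LEMMA 4.1.** *Let $m$ be an integer with $0<|m|<2n$. Then $\sum_{\theta\in T}\cos m\theta=0$. If $m$ is odd, then also $\sum_{\theta\in T}\sin m\theta=1/\sin mh$.*

*Proof.* By telescoping,

$$2i\sin(mh)\sum_{\theta\in T}e^{im\theta}=\sum_{\theta\in T}\big(e^{im(\theta+h)}-e^{im(\theta-h)}\big)=(-1)^m-1 .$$

Divide by $2i\sin mh\neq0$ and take real and imaginary parts. □

**THEOREM 4.1.** *Every embedding of $M$ has margin $\gamma\le n/S$.*

*Proof.* Given an embedding $u_x,v_y\in\mathbb R^d$, let

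$$w_\theta=\sum_{x\in X}e^{ix\theta}u_x-i\sum_{y\in Y}e^{iy\theta}v_y\in\mathbb C^d .$$

Then

$$
\begin{aligned}
\|w_\theta\|^2={}&\sum_{x,x'}\cos\big((x-x')\theta\big)\langle u_x,u_{x'}\rangle+\sum_{y,y'}\cos\big((y-y')\theta\big)\langle v_y,v_{y'}\rangle\\
&-2\sum_{x,y}\sin\big((x-y)\theta\big)\langle u_x,v_y\rangle .
\end{aligned}
$$

Summing over $\theta\in T$ and applying Lemma 4.1 gives

$$0\le\sum_{\theta\in T}\|w_\theta\|^2=n\sum_x\|u_x\|^2+n\sum_y\|v_y\|^2-2\sum_{x,y}\frac{\langle u_x,v_y\rangle}{\sin((x-y)h)} . \tag{2}$$

Each denominator has the sign of $x-y$, so each fraction is at least $\gamma/|\sin((x-y)h)|$. For fixed $x$, the difference $x-y$ runs once through the odd residues modulo $2n$, and $|\sin mh|$ depends only on $m$ modulo $2n$. The fractions in each row therefore add up to at least $\gamma S$. Hence $0\le2n^2-2n\gamma S$. □

## 5. The Optimal Margin of Half Intervals

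To attain the bound, we define vectors in $\mathbb R^{2n}$ with two coordinates for each $\theta\in T$:

$$u_x=\left(\frac{(\sin x\theta,\ -\cos x\theta)}{\sqrt{S\sin\theta}}\right)_{\theta\in T},\qquad
v_y=\left(\frac{(\cos y\theta,\ \sin y\theta)}{\sqrt{S\sin\theta}}\right)_{\theta\in T}.$$

They are unit vectors by the definition of $S$, and

$$\langle u_x,v_y\rangle=\frac{F(x-y)}S,\qquad\text{where}\quad F(m)=\sum_{\theta\in T}\frac{\sin m\theta}{\sin\theta}.$$

Clearly $F(1)=n$ and $F(-1)=-n$. By Lemma 4.1,

$$F(m+1)-F(m-1)=2\sum_{\theta\in T}\cos m\theta=0\qquad\text{for }0<|m|<2n .$$

Thus $F(m)=n\operatorname{sign}(m)$ for all odd $m$ with $|m|<2n$, and so $\langle u_x,v_y\rangle=\frac nS M_{xy}$. Together with Theorem 4.1, this proves the exact formula in

**THEOREM 5.1** (Forster et al., 2003, Theorem 6.1). *For every $n\ge1$,*

$$\gamma_{\max}(\text{HALF-INTERVALS}_n)=n\left(\sum_{l=1}^n\Big(\sin\frac{\pi(2l-1)}{2n}\Big)^{-1}\right)^{-1},$$

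*and this margin is attained. As $n\to\infty$, it equals*

$$\frac{\pi}{2\ln n}-\Theta\Big(\frac1{(\ln n)^2}\Big).$$

*Proof.* Only the asymptotic statement remains. We have $1/\sin\theta=\cot\frac\theta2-\cot\theta$, and the terms $\cot\theta$ sum to zero because $T$ is symmetric about $\pi/2$. Hence $S=\sum_{\theta\in T}\cot\frac\theta2$. For $0<t<\pi/2$,

$$\frac1t-\frac t2\le\frac{\cos t}t\le\cot t\le\frac1t .$$

We put $t=\theta/2$ and average over $T$, whose mean is $\pi/2$. This gives

$$\frac2\pi\sum_{y\in Y}\frac2y-\frac\pi8\ \le\ \frac Sn\ \le\ \frac2\pi\sum_{y\in Y}\frac2y .$$

Comparison with $\int dt/t$ shows that $\ln(2n)\le\sum_{y\in Y}\frac2y\le2+\ln(2n)$. So if we write $S/n=\frac2\pi\ln n+c_n$, then

$$0.04<\frac{2\ln2}\pi-\frac\pi8\le c_n\le\frac{4+2\ln 2}\pi<2 .$$

For $n\ge2$ it follows that

$$\frac\pi{2\ln n}-\frac nS=\frac{c_n}{\frac2\pi\ln n\,\big(\frac2\pi\ln n+c_n\big)}=\Theta\Big(\frac1{(\ln n)^2}\Big).\qquad\square$$

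Forster et al. write the second term as $+\Theta((\ln n)^{-2})$, which must be read as a statement about its absolute value. Their estimates place $c_n$ in an interval containing $0$, and so bound this absolute value only from above. The inequality $c_n>0.04$ supplies the other side. The limit of $c_n$ is also known (see Henzinger, Kalinin and Upadhyay, 2025, Lemma 3).

## 6. Conclusion and Open Problems

The exact margin of half intervals follows from two applications of Lemma 4.1, one to the sum of squares (2) and one to an explicit embedding.

Identity (2) also explains why we arrive at the embedding of Forster et al. If an embedding has margin $n/S$, then every estimate in the proof of Theorem 4.1 is tight. Hence $\langle u_x,v_y\rangle=\frac nSM_{xy}$ and all $w_\theta$ vanish. Taking the real parts of $\sum_\theta e^{-ix\theta}w_\theta$ and $\sum_\theta ie^{-iy\theta}w_\theta$, we obtain

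$$n\,u_x=\sum_y\frac{v_y}{\sin((x-y)h)},\qquad n\,v_y=\sum_x\frac{u_x}{\sin((x-y)h)} .$$

These equations determine all remaining scalar products, so the optimal embedding is unique up to isometry.

The general bounds of Forster et al. are bypassed here and remain useful for other matrices. For the circulant classes $Z(m,n)$ between singletons and half intervals, their paper determines the margin up to a constant factor. We do not know whether a sum of squares as simple as (2) gives its exact value.
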